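\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\bP}{\mathbf P}

\title{Exact Minimax Detection and Decoding for the PIVOT Watermark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The verifier of an LLM watermark usually does not know the next-token probabilities, so its guarantees must hold over a class of them. For the multi-bit watermark PIVOT, the known minimax theorem concerns additive scores of a scalar pivot, a first-moment relaxation of the class $\max_v p(v)\le1-\Delta$, and the detection exponent alone. We remove all three restrictions. For $\Delta\le1/2$, an explicit decoder is exactly minimax for joint detection and complete-message recovery. This holds at every text length and false-alarm level, for finite vocabularies, against history-dependent sources, and among all decoders that observe the text and the key. For every $\Delta$, a score built from order statistics attains the optimal trade-off between the false-alarm and missed-detection exponents; this result also applies to the zero-bit inverse transform watermark. For large vocabularies and small $\Delta$, the guaranteed detection exponent rises from about $2\Delta^2$ to its optimal value $2(1-\log2)\Delta$. We also determine the optimal recovery exponent, and show that no rule based on the original pivot has the optimal order of sample complexity.
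\end{abstract}

\section{Introduction}

A multi-bit watermark lets a key holder decide whether a text came from a language model and read a payload from it. If the watermark preserves the law of the text, all the evidence lies in the dependence between tokens and key. This dependence varies with next-token probabilities that the verifier cannot see, which makes verification a robust testing problem.

\citet{li2025} formulated this problem for zero-bit watermarks over the class $\cP_\Delta$ of distributions with largest probability at most $1-\Delta$. For Gumbel-max sampling they showed that the vertices of $\cP_\Delta$ are least favorable. For the inverse transform watermark of \citet{kuditipudi2024}, they found the best score of a scalar pivot in a large-vocabulary limit, on a subclass where the second largest probability vanishes. That subclass excludes the vertices. \citet{cai2025} extended the framework to repeated keys, again treating inverse transform sampling in a large-vocabulary limit. The more recent detectors of \citet{lattimore2026} and \citet{ma2026} concern Gumbel-max sampling.

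Another line of work optimizes the encoder as well. It includes max-min couplings for one token \citep{tsur2025}, multi-bit error limits for a given source \citep{he2026,huang2026}, and capacity when the next-token distributions are drawn independently from a fixed law \citep{gilani2026}. These results do not identify the best verifier for a given sampler and an unknown source.

The closest work is PIVOT \citep{zhang2026}, which embeds a bit by running inverse transform sampling forward or backward. For $\Delta<1/2$, its Theorem~2 finds the best additive score of a product pivot against all laws that satisfy one moment inequality, and its Theorem~3 bounds the resulting message error. Its authors point out that the moment class may contain laws that the sampler cannot produce, and that their optimality statement does not cover message recovery.

We keep the PIVOT encoder and solve the minimax problem over $\cP_\Delta$ itself. Our verifier scores the key scalar and the token's rank as a pair, instead of multiplying them. We prove three results.
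\begin{itemize}
\item[(i)] For every $\Delta$, an explicit score attains the optimal detection exponents among all tests (Theorem~\ref{thm:score}).
\item[(ii)] For $\Delta\le1/2$, which includes the whole range of \citet{zhang2026}, we determine the minimax complete-message error exactly, for every text length and every binary codebook. For linear codebooks, including PIVOT's, thresholding the largest message score attains it (Theorem~\ref{thm:exact}).
\item[(iii)] For PIVOT's block layout we give upper and lower bounds with the same exponent (Theorem~\ref{thm:block}). At fixed payload and error levels, $O(1/\Delta)$ tokens suffice. Any decoder based on the product pivot needs $\Omega(1/(\Delta^2\log(1/\Delta)))$ tokens when the vocabulary has at least $1/\Delta$ elements (Proposition~\ref{prop:pivot}).
\end{itemize}

\section{Methodology}

\subsection{Problem setup}
The vocabulary $\V$ has $V\ge3$ elements. A source $\bP$ supplies at step $t$ a distribution $P_t$ on $\V$, which may depend on all earlier tokens and key values. A codebook assigns distinct words $c(r)\in\{0,1\}^T$ to the messages $r\in[m]$. It is \emph{linear} if these words form a subspace of $\mathbb F_2^T$. The \emph{block codebook} of PIVOT repeats each of $L$ payload bits on its own block of positions. It is linear and has $m=2^L$. Logarithms are natural.

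\subsection{Encoding: mirrored inverse transform sampling}
We use the encoder and ideal key model of \citet{zhang2026}. The key values $\zeta_t=(U_t,\Pi_t)$ are independent over $t$. Here $U_t$ is uniform on $[0,1)$, and $\Pi_t$ is an independent uniform bijection from $\V$ to the ranks $\{0,\dots,V-1\}$. Let $F_{t,y}$ be the $P_t$-mass of the tokens with rank less than $y$. To embed $c_t(r)=0$, the encoder emits the token $W_t$ whose rank $R_t=\Pi_t(W_t)$ satisfies
\[
F_{t,R_t}\le U_t<F_{t,R_t+1}.
\]
To embed $c_t(r)=1$, it uses $1-U_t$ in place of $U_t$. We ignore null sets of values of $U_t$ throughout. In both cases $W_t$ has conditional law $P_t$. With a single all-zero codeword, this is the inverse transform watermark.

Write $Q_P$ for the law of $(U_t,R_t)$ when $P_t=P$ and the bit is $0$, and $\E_P$ for its expectation. If the text is independent of the key, the pairs $(U_t,R_t)$ are i.i.d.\ with the uniform law $Q_0$ on $[0,1)\times\{0,\dots,V-1\}$. We then write $\Pr_0$ and $\E_0$.

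\subsection{Decoding: order-statistic scores}
\paragraph{Score function.}
Fix $0<\Delta<1-1/V$ and put
\[
a=1-\Delta,\qquad k=\lfloor1/a\rfloor\le V-1,\qquad\rho=1-ka .
\]
If no token has mass above $a$, then a token selected by the scalar $u$ has at least $\lfloor u/a\rfloor$ tokens before it and at least $\lfloor(1-u)/a\rfloor$ after it. The score depends on $u$ only through these counts. Define
\begin{equation}\label{eq:f}
f_{i,j}(y)=V\binom yi\binom{V-1-y}j\Big/\binom V{i+j+1}.
\end{equation}
Thus $f_{i,j}/V$ is the mass function of the $(i+1)$st smallest element of a uniformly random set of $i+j+1$ ranks. Set
\begin{equation}\label{eq:score}
\lambda_0(u,y)=f_{\lfloor u/a\rfloor,\lfloor(1-u)/a\rfloor}(y),\qquad
\lambda_1(u,y)=\lambda_0(1-u,y),\qquad h_b^\star=\log\lambda_b,
\end{equation}
with $\log0=-\infty$.

\paragraph{Decision rule.}
Let $\alpha\in(0,1)$ and let $\nu$ be a probability vector on $[m]$. The decoder $\delta^\nu$ has three steps.
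\begin{enumerate}
\item Compute $\Lambda_r=\prod_{t\le T}\lambda_{c_t(r)}(U_t,R_t)$ and $\Lambda^\nu=\max_r\nu_r\Lambda_r$.
\item Let $\tau=\min\{x\ge0:\Pr_0(\Lambda^\nu>x)\le\alpha\}$ and $\phi(x)=\one\{x>\tau\}+\xi\one\{x=\tau\}$. Take $\xi=0$ if $\tau=0$, and otherwise choose $\xi\in[0,1]$ so that $\E_0\phi(\Lambda^\nu)=\alpha$.
\item With probability $\phi(\Lambda^\nu)$, return a uniformly chosen maximizer of $\nu_r\Lambda_r$. Otherwise return $0$, meaning no watermark.
\end{enumerate}
We write $\delta^\star$ for the decoder with uniform $\nu$. For the block codebook, its maximization can be done block by block. Rules of this kind are standard for joint detection and decoding over a known channel; see \citet{merhav2013}. Our task is to justify the particular channel \eqref{eq:score}.

\paragraph{Example.}
For $\Delta\le1/2$, with $z=y/(V-1)$,
\begin{equation}\label{eq:low}
\lambda_0(u,y)=\begin{cases}2(1-z),&u<\Delta,\\1,&\Delta<u<1-\Delta,\\2z,&u>1-\Delta,\end{cases}
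\qquad\lambda_1=2-\lambda_0 .
\end{equation}
The verifier therefore discards every position whose scalar lies between $\Delta$ and $1-\Delta$. The triangular rank law on the other positions also appears in the capacity computation of \citet{gilani2026} for two equiprobable tokens.

\section{Statistical Framework}
This section states the results. The appendix contains the proofs.

\subsection{Multiple-Hypothesis Testing}
A decoder $\delta$ maps the full observation $(W^T,\zeta^T)$ to a probability vector $(\delta_0,\dots,\delta_m)$ of outputs. It need not be additive or depend only on a pivot. Let $\mathcal D_\alpha$ be the set of decoders that output a message with probability at most $\alpha$ whenever $W^T$ is independent of $\zeta^T$. Every $\delta^\nu$ belongs to $\mathcal D_\alpha$. Let $\beta_r(\delta;\bP)$ be the probability of not returning $r$ when $r$ is embedded in the source $\bP$.

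\begin{assumption}[$\Delta$-regular source]\label{ass}
Almost surely, $P_t\in\cP_\Delta=\{P:\max_vp(v)\le1-\Delta\}$ for all $t\le T$.
\end{assumption}

\begin{definition}[Minimax complete-message error]
With $\bP$ ranging over the sources that satisfy Assumption~\ref{ass}, let
\[
\beta_{\max}(\delta)=\sup_{\bP}\max_{r\in[m]}\beta_r(\delta;\bP),\qquad
\beta^\star=\inf_{\delta\in\mathcal D_\alpha}\beta_{\max}(\delta).
\]
\end{definition}

The least favorable distribution will be $P^\star=(a,\dots,a,\rho,0,\dots,0)$, with $k$ entries equal to $a$. This is the vertex that \citet{li2025} found for Gumbel-max sampling.

\subsection{Minimax-Optimal Score over the Realizable Class}
For $0<s<1$ and a score $h(u,y)$ with values in $[-\infty,\infty)$, consider
\[
J_s(h,P)=\frac{1-s}s\log\E_0e^{sh}+\log\E_Pe^{-(1-s)h},
\]
read as $+\infty$ if either expectation is infinite. For bounded $h$, its limit as $s\downarrow0$ is $\E_0h+\log\E_Pe^{-h}$, the objective of \citet{li2025} and \citet{zhang2026}. Positive $s$ corresponds to exponentially small false-alarm levels. Define
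\begin{align}
M(s)&=\E_0\bigl[\lambda_0^s\one\{\lambda_0>0\}\bigr],\qquad0\le s\le1,\notag\\
R_\Delta^\circ&=\rho\sum_{i+j=k}d_{i,j}+(a-\rho)\sum_{i+j=k-1}d_{i,j},\qquad
d_{i,j}=i+j-\log\frac{(i+j+1)!}{i!\,j!}.\label{eq:rate}
\end{align}
For $\Delta\le1/2$, this gives $R_\Delta^\circ=2(1-\log2)\Delta$.

\begin{theorem}[Minimax-optimal score]\label{thm:score}
Let $0<\Delta<1-1/V$.
\begin{itemize}
\item[(i)] For all $P\in\cP_\Delta$ and $s\in[0,1]$, we have $\lambda_0>0$ almost surely under $Q_P$, and
\begin{equation}\label{eq:mgf}
\E_Pe^{-(1-s)h_0^\star}\le M(s),
\end{equation}
with equality at $P^\star$. For $0<s<1$ and every score $h$,
\[
J_s(h_0^\star,P)\le J_s(h_0^\star,P^\star)=s^{-1}\log M(s)\le J_s(h,P^\star).
\]
\end{itemize}
For detection $(m=1)$, the following also hold.
\begin{itemize}
\item[(ii)] For every $T$ and $s\in(0,1]$, $\beta_{\max}(\delta^\star)\le\alpha^{-(1-s)/s}M(s)^{T/s}$.
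\item[(iii)] Fix $V$ and $\gamma>0$, and let $\alpha=e^{-\gamma T}$. If $\gamma\le-\log M(0)$, then $\beta_{\max}(\delta^\star)=0$. Otherwise
\[
\lim_{T\to\infty}\frac{-\log\beta^\star}T=\lim_{T\to\infty}\frac{-\log\beta_{\max}(\delta^\star)}T
=\sup_{0<s\le1}\frac{-\log M(s)-(1-s)\gamma}s .
\]
\item[(iv)] Fix $\alpha$ and $\Delta$, and let $T\to\infty$ with $V/T\to\infty$. Then $-T^{-1}\log\beta^\star$ and $-T^{-1}\log\beta_{\max}(\delta^\star)$ both tend to $R_\Delta^\circ$.
\end{itemize}
\end{theorem}

The main step is \eqref{eq:mgf}. We show that $U$ and $R$ are least concordant under $P^\star$, and that $\lambda_0^{-\theta}$ is submodular on its support for $0\le\theta\le1$. The lower bounds on $\beta^\star$ show that the token identities and the rest of the permutation cannot improve the exponents.

The condition $V/T\to\infty$ in (iv) excludes a degenerate regime. Some pairs $(u,y)$ are impossible under Assumption~\ref{ass}, and their null probability is of order $1/V$. For fixed $V$ and $\alpha$, the miss probability is therefore exactly zero once $M(0)^T\le\alpha$, which takes of order $V\log(1/\alpha)$ tokens. Part (iv) describes texts that are short relative to the vocabulary size.

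\subsection{Finite-Sample Detection and Recovery}
For $\Delta\le1/2$, optimality holds with no asymptotics and includes recovery. Put
\[
\bar\beta(\nu)=1-\E_0\bigl[\Lambda^\nu\phi(\Lambda^\nu)\bigr].
\]

\begin{theorem}[Exact minimax decoder]\label{thm:exact}
Let $0<\Delta\le1/2$. The following hold for every $V\ge3$, $T\ge1$, $\alpha\in(0,1)$ and codebook.
\begin{itemize}
\item[(i)] For all $\nu$ and $r$, the error $\beta_r(\delta^\nu;\bP)$ is maximized by $P_t\equiv P^\star$. The decoder $\delta^\nu$ minimizes $\sup_{\bP}\sum_r\nu_r\beta_r(\delta;\bP)$ over $\mathcal D_\alpha$, and the minimum is $\bar\beta(\nu)$.
\item[(ii)] $\beta^\star=\max_\nu\bar\beta(\nu)$.
\item[(iii)] If the codebook is linear, then $\beta^\star=\beta_{\max}(\delta^\star)=\bar\beta(1/m,\dots,1/m)$.
\end{itemize}
Suppose that after generation each token is independently replaced, with a known probability $\varepsilon\in(0,1)$, by a uniformly random token. Then (i)--(iii) hold with $\varepsilon+(1-\varepsilon)\lambda_b$ in place of $\lambda_b$.
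\end{theorem}

The proof uses stochastic dominance, as in the theory of least favorable pairs \citep{huber1965,huberstrassen1973}. What is special here is that one ordering of the observations controls the comparison with the null and with every competing message simultaneously. We next estimate the minimax value for PIVOT's layout. Let
\[
\omega_V=\frac2V\sum_{y=0}^{V-1}\frac{\sqrt{y(V-1-y)}}{V-1},\qquad B=1-2\Delta(1-\omega_V).
\]
We have $\omega_V\le\pi/4$ and $\omega_V\to\pi/4$ as $V\to\infty$.

\begin{theorem}[Optimal complete-message error]\label{thm:block}
Let $0<\Delta\le1/2$, and use the block codebook with $L$ blocks of length $N$, so that $T=LN$. For every $s\in(0,1]$,
\begin{equation}\label{eq:two}
\tfrac12B^Ne^{-\sqrt{12\Delta N}}\le\beta^\star=\beta_{\max}(\delta^\star)\le\tfrac L2B^N+(m/\alpha)^{(1-s)/s}M(s)^{T/s}.
\end{equation}
In particular,
\begin{equation}\label{eq:simple}
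\beta^\star\le\tfrac L2e^{-0.429\Delta N}+\tfrac m\alpha e^{-0.228\Delta T}.
\end{equation}
For fixed $L$, $\alpha$ and $\Delta$, we have $N^{-1}\log\beta^\star-\log B\to0$ as $N\to\infty$, uniformly in $V\ge3$.
\end{theorem}

The exponents in \eqref{eq:simple} are linear in $\Delta$. This order cannot be reached by rescoring the pivot of \citet{zhang2026},
\[
X_t=(2U_t-1)\Bigl(\frac{2R_t}{V-1}-1\Bigr).
\]

\begin{proposition}[Cost of the product pivot]\label{prop:pivot}
Let $1/V\le\Delta\le1/8$. For any codebook, every $\delta\in\mathcal D_\alpha$ that depends only on $(X_1,\dots,X_T)$ satisfies
\[
1-\beta_{\max}(\delta)\le\sqrt\alpha\,\exp\{16T\Delta^2\log(1/\Delta)\}.
\]
\end{proposition}

\begin{remark}\label{rem}
The threshold $1/2$ in Theorem~\ref{thm:exact} cannot be raised. Take $V=7$, $T=m=1$, bit $0$ and $1/2<\Delta\le4/7$, so that $k=2$ and $0<\rho\le1/7$. By \eqref{eq:f}, the set $\{\lambda_0\ge2\}$ is the union of $\{u<a,\,y=0\}$, $\{u<\rho,\,y=1\}$ and their images under $(u,y)\mapsto(1-u,6-y)$. It is the rejection region of $\delta^\star$ at $\alpha=2\Delta/7$. Its probability is $2(1+2\rho)/7$ under $P^\star$, but only $2/7$ under the uniform distribution, for which $R=\lfloor7U\rfloor$. So part (i) of that theorem fails.
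\end{remark}

\section{Numerical Results}
We compare the guarantees by evaluating their formulas; we ran no language-model experiments. Table~\ref{tab} uses the large-vocabulary limit. At $\Delta=0.1$, the earlier guarantees are computed from the parameters $q=0.5037$ and $\mu_\Delta=0.06$ reported by \citet{zhang2026}. Their small-$\Delta$ forms follow from $\mu_\Delta\sim2\Delta/3$ and $q\sim9\mu_\Delta$.

\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Exponent & Setting & \citet{zhang2026} & Optimal (this paper)\\
\midrule
Detection, per token & $\Delta=0.1$ & $0.0159$ & $0.0614$\\
 & $\Delta\to0$ & $\sim2\Delta^2$ & $2(1-\log2)\Delta$\\
Recovery, per token of a block & $\Delta=0.1$ & $6.8\times10^{-5}$ & $0.0439$\\
 & $\Delta\to0$ & $\sim2\Delta^2/9$ & $\sim(2-\pi/2)\Delta$\\
\bottomrule
\end{tabular}
\caption{Guaranteed error exponents under Assumption~\ref{ass}. The earlier entries are proved bounds, and the earlier decoder may perform better than they indicate.}
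\label{tab}
\end{table}

One configuration in the earlier experiments is $\Delta=0.1$, $L=4$, $N=128$ and $\alpha=0.05$. For it, \eqref{eq:two} with $s=1/2$ gives $\beta^\star\le0.0073+0.0025<0.01$ for every $V\ge3$. The earlier bound is trivial at this length, and it reaches $0.01$ only for $N>8\times10^4$.

\section{Conclusion}
For $\Delta\le1/2$, minimax verification of PIVOT reduces exactly to detection and decoding over the memoryless channel \eqref{eq:low}. For larger $\Delta$ we have determined the optimal detection exponents, but not the finite-sample value or the recovery exponent. All results concern the fixed PIVOT encoder with ideal keys, and the power guarantees require a known $\Delta$ that is valid at every position. The score \eqref{eq:score} can equal $-\infty$, so a version with $\varepsilon>0$ is the appropriate one for text that may contain substitutions.

\appendix
\section{Proofs}

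\subsection{The law of one pair}
Divide $(0,1)$ into the following labeled cells:
\begin{align*}
&(ia,\ ia+\rho)&&\text{with label }(i,k-i),&&0\le i\le k,\\
&(ia+\rho,\ (i+1)a)&&\text{with label }(i,k-1-i),&&0\le i\le k-1.
\end{align*}
The two kinds alternate. Number the cells $e=0,\dots,2k$ from the left and write $(i_e,j_e)$ for the labels. If $\rho=0$, the cells of the first kind are empty, but we keep their numbers and labels. On cell $e$ we have $(\lfloor u/a\rfloor,\lfloor(1-u)/a\rfloor)=(i_e,j_e)$. From one cell to the next, either $i$ increases by one or $j$ decreases by one. Let $K$ be the number of the cell containing $U$.

\begin{lemma}\label{lem:law}
Let $P\in\cP_\Delta$.
\begin{itemize}
\item[(a)] Under $Q_P$, both $U$ and $R$ are uniform, and $i_K\le R\le V-1-j_K$ almost surely.
\item[(b)] $Q_P(U<u,R<y)\ge Q_{P^\star}(U<u,R<y)$ for all $u$ and $y$.
\item[(c)] $dQ_{P^\star}/dQ_0=\lambda_0$.
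\end{itemize}
\end{lemma}

\begin{proof}
(a) The expected mass of the token of rank $y$ is $1/V$, so $R$ is uniform. The bounds follow from $i_Ka<U<F_{R+1}\le(R+1)a$ and $j_Ka<1-U\le1-F_R\le(V-R)a$.

(b) The left side equals $\E\min(u,F_y)$, a concave and permutation-invariant function of $P$. A vertex of the polytope $\cP_\Delta$ has at most one coordinate in $(0,a)$, so it is a permutation of $P^\star$. A concave function attains its minimum over a polytope at a vertex.

(c) Consider the $k$ tokens of mass $a$ and the token of mass $\rho$, in rank order. The first $i$ of these $k+1$ tokens have total mass at most $ia$, and the first $i+1$ have total mass at least $ia+\rho$. Hence $u\in(ia,ia+\rho)$ selects the $(i+1)$st of the $k+1$ tokens. Next, the $(i+1)$st token of mass $a$ occupies either $[ia,(i+1)a)$ or $[ia+\rho,(i+1)a+\rho)$. It is therefore selected by every $u\in(ia+\rho,(i+1)a)$. In both cases $R$ is the $(i_e+1)$st smallest rank of a fixed set of $i_e+j_e+1$ tokens, and \eqref{eq:f} applies.
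\end{proof}

The next lemma supplies the lower bounds for unrestricted decoders. For functions of the full observation, $\E_0$ will refer to i.i.d.\ uniform tokens that are independent of the key.

\begin{lemma}\label{lem:mix}
For every decoder $\delta$ and every $\nu$,
\[
\sup_{\bP}\sum_r\nu_r\beta_r(\delta;\bP)\ge\sum_r\nu_r\E_0[\Lambda_r(1-\delta_r)].
\]
If $\delta\in\mathcal D_\alpha$, the right side is at least $\bar\beta(\nu)$.
\end{lemma}

\begin{proof}
Choose $P_1,\dots,P_T$ in advance as independent uniformly random permutations of $P^\star$. Each realization satisfies Assumption~\ref{ass}. Given $\zeta_t$, the probabilities listed in rank order are a uniformly random permutation of $P^\star$. By Lemma~\ref{lem:law}(c), bit $b$ then produces token $w$ with probability $\lambda_b(U_t,\Pi_t(w))/V$, independently over $t$. Thus the mixture law of $(W^T,\zeta^T)$ under message $r$ has density $\Lambda_r$ with respect to the uniform null. A supremum is at least an average, which proves the first claim.

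Put $\phi'=1-\delta_0$, so that $\E_0\phi'\le\alpha$ and $\sum_r\nu_r\Lambda_r\delta_r\le\Lambda^\nu\phi'$. Since $(\phi(\Lambda^\nu)-\phi')(\Lambda^\nu-\tau)\ge0$,
\[
\E_0[\Lambda^\nu\phi(\Lambda^\nu)]-\E_0[\Lambda^\nu\phi']\ge\tau\bigl(\E_0\phi(\Lambda^\nu)-\E_0\phi'\bigr)\ge0 .
\]
Together with $\E_0\Lambda_r=1$, this proves the second claim.
\end{proof}

\begin{lemma}[Submodularity]\label{lem:sub}
Let $i,j\ge0$, $i+2\le y\le V-1-j$ and $0\le\theta\le1$. With $A=f_{i,j}$ and $C=f_{i+1,j}$,
\[
C(y)^{-\theta}+A(y-1)^{-\theta}\le C(y-1)^{-\theta}+A(y)^{-\theta}.
\]
\end{lemma}

\begin{proof}
Put $I=i+1$, $w=y-I\ge1$, $v=V-y-j\ge1$ and $d=wj-Iv$. From \eqref{eq:f},
\[
\frac{A(y)}{A(y-1)}=\frac{(w+I)v}{(w+1)(v+j)},\qquad
\frac{C(y)}{C(y-1)}=\frac{(w+I)v}{w(v+j)},\qquad
\frac{A(y)}{C(y)}=\frac{I(w+v)}{(w+1)(I+j+1)}.
\]
Let $p_1=1/C(y-1)$, $p_2=1/A(y)$, $q_1=1/C(y)$ and $q_2=1/A(y-1)$. The first two ratios give $p_1p_2/(q_1q_2)=(w+1)/w>1$. Moreover,
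\begin{align*}
A(y)(p_1+p_2-q_1-q_2)
&=\frac{d+v+j}{(w+1)(v+j)}-\frac{I(w+v)}{(w+1)(I+j+1)}\cdot\frac d{w(v+j)}\\
&=\frac{d^2+w\{(w+I)j+(j+1)(v+j)\}}{w(w+1)(v+j)(I+j+1)}>0 .
\end{align*}
This proves the case $\theta=1$, and the case $\theta=0$ is trivial. For the remaining cases we use a known argument for symmetric functions \citep[see][]{efroymson1980}. The two inequalities imply $(1+tp_1)(1+tp_2)\ge(1+tq_1)(1+tq_2)$ for all $t>0$. Take logarithms and integrate against $t^{-1-\theta}dt$. By scaling, $\int_0^\infty\log(1+tx)t^{-1-\theta}dt=c_\theta x^\theta$, with $0<c_\theta<\infty$ for $0<\theta<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:score}}
\paragraph{Part (i).}
Positivity of $\lambda_0$ is Lemma~\ref{lem:law}(a). We use the summation by parts behind the concordance order \citep{tchen1980}, taking care at the edge of the support. Let $\theta=1-s$. Set $g_e(y)=f_{i_e,j_e}(y)^{-\theta}$ for $i_e\le y\le V-1-j_e$, and $g_e(y)=0$ otherwise. For $1\le e\le2k$ and $1\le y\le V-1$, put
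\begin{align*}
\nabla(e,y)&=g_e(y)-g_e(y-1)-g_{e-1}(y)+g_{e-1}(y-1),\\
G(e,y)&=Q_P(K\ge e,R\ge y)-Q_{P^\star}(K\ge e,R\ge y).
\end{align*}
Telescoping gives
\[
g_K(R)=g_K(0)+g_0(R)-g_0(0)+\sum_{e,y}\nabla(e,y)\one\{K\ge e,R\ge y\}.
\]
The two laws have the same marginals, so
\begin{equation}\label{eq:parts}
\E_Pg_K(R)-\E_{P^\star}g_K(R)=\sum_{e,y}\nabla(e,y)G(e,y).
\end{equation}
For the same reason, Lemma~\ref{lem:law}(b) gives $G\ge0$. We claim that every term of \eqref{eq:parts} is nonpositive.

If $y\le i_e$, then $K\ge e$ implies $R\ge y$ under both laws, by Lemma~\ref{lem:law}(a). Hence $G(e,y)=0$. If $y>V-1-j_{e-1}$, then $R\ge y$ implies $K\ge e$ under both laws, and again $G(e,y)=0$.

Otherwise $i_e+1\le y\le V-1-j_{e-1}$, so all four points in $\nabla(e,y)$ lie in the support. If the labels change from $(i,j)$ to $(i+1,j)$, Lemma~\ref{lem:sub} says that $\nabla(e,y)\le0$. If they change from $(i,j+1)$ to $(i,j)$, use $f_{i,j}(y)=f_{j,i}(V-1-y)$ and apply the lemma with $(j,i,V-y)$ in place of $(i,j,y)$. This gives the same conclusion.

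Thus $\E_P\lambda_0^{-\theta}\le\E_{P^\star}\lambda_0^{-\theta}$, and the right side equals $M(s)$ by Lemma~\ref{lem:law}(c). This proves \eqref{eq:mgf}, the first saddle inequality and the value. For the second inequality, we may assume that both expectations in $J_s(h,P^\star)$ are finite. Then $h$ is finite almost everywhere on $\{\lambda_0>0\}$, and H\"older's inequality gives
\[
M(s)=\E_0\bigl[(\lambda_0e^{-(1-s)h})^s(e^{sh})^{1-s};\ \lambda_0>0\bigr]\le e^{sJ_s(h,P^\star)}.
\]

\paragraph{Part (ii).}
We argue for general $m$, as this is needed later. Let $x=(mM(s)^T/\alpha)^{1/s}$. By Markov's inequality and a union bound, $\Pr_0(\max_r\Lambda_r>x)\le\alpha$. Hence $\delta^\star$ declares a watermark whenever some $\Lambda_r$ exceeds $x$. Under message $r$ and any admissible source, applying \eqref{eq:mgf} conditionally at each step gives $\E\Lambda_r^{-(1-s)}\le M(s)^T$. At positions with bit $1$, it is applied to $(1-U_t,R_t)$. Therefore
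\begin{equation}\label{eq:miss}
\Pr(\delta^\star\text{ returns }0)\le\Pr(\Lambda_r\le x)\le x^{1-s}M(s)^T=(m/\alpha)^{(1-s)/s}M(s)^{T/s}.
\end{equation}
If $mM(0)^T\le\alpha$, then $\tau=0$. Since $\Lambda_r>0$ almost surely under message $r$, the probability of returning $0$ is then zero.

\paragraph{Part (iii).}
The preceding paragraph gives the zero-error case and achievability. The converse is the classical tilting argument for the exponent of \citet{hoeffding1965}. Write $\Lambda=\Lambda_1$ and $\psi=\log M$, which is smooth on $[0,1]$ because $\lambda_0$ takes finitely many values. Put
\[
\gamma_s=s\psi'(s)-\psi(s),\qquad E_s=-\psi(s)-(1-s)\psi'(s).
\]
Take $s\in(0,1]$ with $\gamma_s<\gamma$, and take $0<\eta<\gamma-\gamma_s$. Let $\widetilde Q$ have density $\Lambda^se^{-T\psi(s)}$ with respect to the uniform null. By the law of large numbers, the event $\mathcal E=\{|\log\Lambda-T\psi'(s)|\le T\eta\}$ has $\widetilde Q(\mathcal E)\to1$. On $\mathcal E$, the density of $\widetilde Q$ is at most $e^{T(\gamma_s+\eta)}$, and $\Lambda$ is at least $e^{-T(E_s+\eta)}$ times that density. By Lemma~\ref{lem:mix}, every $\delta\in\mathcal D_\alpha$ satisfies
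\[
\beta_{\max}(\delta)\ge\E_0[\Lambda(1-\delta_1)\one_{\mathcal E}]
\ge e^{-T(E_s+\eta)}\bigl\{\widetilde Q(\mathcal E)-e^{T(\gamma_s+\eta-\gamma)}\bigr\}.
\]
So $\limsup_T(-T^{-1}\log\beta^\star)\le E_s$. By continuity this also holds at $s_*=\sup\{s\in[0,1]:\gamma_s<\gamma\}$, which is positive because $\gamma_0=-\log M(0)<\gamma$. Either $s_*=1$ or $\gamma_{s_*}=\gamma$. In both cases $E_{s_*}=\{-\psi(s_*)-(1-s_*)\gamma\}/s_*$, which is at most the stated supremum.

\paragraph{Part (iv).}
We may take the codeword to be zero. Let $\bar\lambda(u,z)$ be defined as in \eqref{eq:score}, with $f_{i,j}$ replaced by the beta density
\[
\bar f_{i,j}(z)=\frac{(i+j+1)!}{i!\,j!}z^i(1-z)^j .
\]
Since $-\int_0^1\log\bar f_{i,j}=d_{i,j}$, we have $-\iint\log\bar\lambda=R_\Delta^\circ$. Also $f_{i,j}(\lfloor Vz\rfloor)\to\bar f_{i,j}(z)$ and $f_{i,j}\le i+j+1$, so $M(s)\to\iint\bar\lambda^s$. As $s\downarrow0$, $-s^{-1}\log\iint\bar\lambda^s\to R_\Delta^\circ$. Part (ii) therefore gives achievability.

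For the converse, represent the null ranks as $R_t=\lfloor VZ_t\rfloor$, with $Z_t$ i.i.d.\ uniform and independent of the $U_t$. With probability at least $1-2\sqrt{T/V}\to1$, every $Z_t$ is at distance at least $(TV)^{-1/2}$ from $\{0,1\}$. On this event $VZ_t$ and $V(1-Z_t)$ are at least $\sqrt{V/T}\to\infty$, so $\lambda_0(U_t,R_t)/\bar\lambda(U_t,Z_t)\to1$ uniformly in $t$. By the law of large numbers, $T^{-1}\log\Lambda\to-R_\Delta^\circ$ in null probability. For each $\eta>0$, Lemma~\ref{lem:mix} now gives $\beta^\star\ge e^{-T(R_\Delta^\circ+\eta)}(1-\alpha-o(1))$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}}
\paragraph{Part (i).}
Fix the embedded message $r$. Put $\widetilde U_t=U_t$ if $c_t(r)=0$, and $\widetilde U_t=1-U_t$ otherwise. Define the aligned rank
\[
Y_t=\begin{cases}R_t,&\widetilde U_t>1-\Delta,\\V-1-R_t,&\widetilde U_t<\Delta,\\ *,&\text{otherwise.}\end{cases}
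\]
By \eqref{eq:low}, position $t$ contributes the factor $1$ to every $\Lambda_{r'}$ if $Y_t=*$. Otherwise it contributes $2Y_t/(V-1)$ if $c_t(r')=c_t(r)$, and $2-2Y_t/(V-1)$ if not. Thus $\delta_r^\nu=\Phi(Y_1,\dots,Y_T)$ for some function $\Phi$.

Raising a numerical coordinate cannot decrease $\Phi$. To check this, suppose that $\Phi>0$ before the change. Then $r$ is a maximizer, and $\nu_r\Lambda_r>0$ because $\phi(0)=0$. The change multiplies $\Lambda_r$ by a factor greater than one. Every other $\Lambda_{r'}$ is either multiplied by the same factor or does not increase. Hence $r$ remains a maximizer, no new maximizer appears, and $\phi(\Lambda^\nu)$ does not decrease.

Given all earlier tokens and key values, $(\widetilde U_t,R_t)$ has law $Q_{P_t}$. The conditional probability of $Y_t=*$ is $1-2\Delta$, whatever $P_t$ is. For $0\le y\le V$, the conditional probability that $Y_t$ is a number less than $y$ equals
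\[
\Bigl\{\frac yV-Q_{P_t}(U<1-\Delta,R<y)\Bigr\}+\Bigl\{\Delta-Q_{P_t}(U<\Delta,R<V-y)\Bigr\}.
\]
By Lemma~\ref{lem:law}(b), this is largest at $P_t=P^\star$.

Let $Y_1^\star,\dots,Y_T^\star$ be i.i.d.\ with the law of the aligned rank under $P^\star$, and put
\[
\Phi_t(y_1,\dots,y_t)=\E\,\Phi(y_1,\dots,y_t,Y_{t+1}^\star,\dots,Y_T^\star).
\]
This function is nondecreasing over numerical values of $y_t$. The conditional dominance just proved gives $\E\Phi_t(Y_1,\dots,Y_t)\ge\E\Phi_{t-1}(Y_1,\dots,Y_{t-1})$. Iterating,
\[
1-\beta_r(\delta^\nu;\bP)\ge\Phi_0=\E_0[\Lambda_r\delta_r^\nu],
\]
with equality for $P_t\equiv P^\star$. Finally, $\sum_r\nu_r\Lambda_r\delta_r^\nu=\Lambda^\nu\phi(\Lambda^\nu)$. The worst-case weighted error of $\delta^\nu$ is therefore $\bar\beta(\nu)$, and Lemma~\ref{lem:mix} shows that no decoder does better.

\paragraph{Part (ii).}
Part (i) gives $\beta^\star\ge\bar\beta(\nu)$ for all $\nu$. Let $\mathcal K\subset[0,1]^m$ be the convex hull of the error vectors of the decoders $\delta^\nu$ under $P_t\equiv P^\star$. By (i), each $x\in\mathcal K$ is the worst-case error vector of a finite mixture of these decoders, and that mixture belongs to $\mathcal D_\alpha$. Also by (i), $\inf_{x\in\mathcal K}\nu\cdot x=\bar\beta(\nu)$. The minimax theorem for a bilinear function, applied to the simplex and the closure of $\mathcal K$, gives
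\[
\beta^\star\le\inf_{x\in\mathcal K}\max_\nu\nu\cdot x=\max_\nu\inf_{x\in\mathcal K}\nu\cdot x=\max_\nu\bar\beta(\nu).
\]

\paragraph{Part (iii).}
Fix a codeword and replace $U_t$ by $1-U_t$ on its support. This preserves the null law and permutes the $\Lambda_r$ according to translation by that codeword. Translations act transitively on a linear codebook, so $\E_0[\Lambda_r\delta_r^\star]$ does not depend on $r$. By (i), $\beta_{\max}(\delta^\star)=\bar\beta(1/m,\dots,1/m)\le\beta^\star$.

\paragraph{Substitutions.}
The one-step mixture density in Lemma~\ref{lem:mix} becomes $\varepsilon+(1-\varepsilon)\lambda_b$. This increasing transformation of the factors preserves the monotonicity of $\Phi$. Condition on the earlier original tokens, key values and substitutions. The observed pair $(\widetilde U_t,R_t)$ then has law $\varepsilon Q_0+(1-\varepsilon)Q_{P_t}$, so the dominance is preserved too. The rest of the proof is unchanged.\qed

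\subsection{Proof of Theorem~\ref{thm:block}}
Let $A_b$ be the product of $\lambda_b(U_t,R_t)$ over one block, and put $p_N=\frac12\E_0\min(A_0,A_1)$. By \eqref{eq:low}, $B=\E_0\sqrt{\lambda_0\lambda_1}$, so $p_N\le\frac12B^N$.

\paragraph{Upper bound.}
By Theorem~\ref{thm:exact}, it suffices to consider $P_t\equiv P^\star$. The true message has $\Lambda_r>0$ almost surely. A uniform maximizer is therefore obtained by maximizing in each block and breaking ties with fair coins. By symmetry, each bit is wrong with probability $p_N$. A union bound and \eqref{eq:miss} give the upper bound in \eqref{eq:two}.

\paragraph{Lower bound.}
Apply Lemma~\ref{lem:mix} with weight $1/2$ on each of two messages that differ in one block. This gives $\beta^\star\ge\frac12\E_0\min(\Lambda_r,\Lambda_{r'})=p_N$. Let $\widetilde\E$ refer to i.i.d.\ pairs with density $\sqrt{\lambda_0\lambda_1}/B$, and let $S$ be the sum of $\ell=\log(\lambda_0/\lambda_1)$ over $N$ such pairs. By Jensen's inequality,
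\[
p_N=\tfrac12B^N\,\widetilde\E e^{-|S|/2}\ge\tfrac12B^N\exp\bigl\{-\tfrac12(\widetilde\E S^2)^{1/2}\bigr\}.
\]
The variable $\ell$ is symmetric under $\widetilde\E$. Since $\lambda_0+\lambda_1=2$, we have $\ell^2\sqrt{\lambda_0\lambda_1}=\ell^2/\cosh(\ell/2)\le8$. Also $\ell=0$ outside a set of null probability $2\Delta$. With $z=R/(V-1)$,
\[
B\ge\omega_V\ge\E_0[4z(1-z)]=\frac{2(V-2)}{3(V-1)}\ge\frac13 .
\]
Hence $\widetilde\E S^2\le48\Delta N$, which completes \eqref{eq:two}.

\paragraph{Constants and exponent.}
For a concave function on $[0,1]$, the average over the grid $\{y/(V-1)\}$ is at most the integral. Indeed, that average is a convex combination of the trapezoidal sums with $V-1$ panels and with one panel. Therefore
\begin{equation}\label{eq:const}
\omega_V\le\frac\pi4,\qquad M(s)\le1-2\Delta\Bigl(1-\frac{2^s}{1+s}\Bigr).
\end{equation}
Take $s=1/2$ and use $2-\pi/2>0.429$ and $4(1-2\sqrt2/3)>0.228$. This proves \eqref{eq:simple}.

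For the uniform limit, by passing to subsequences it suffices to treat constant $V$ and $V=V_N\to\infty$. The lower bound in \eqref{eq:two} serves in both cases. If $V$ is constant, then $M(0)=1-2\Delta/V<1$. So eventually $mM(0)^T\le\alpha$, no watermark is missed, and $\beta^\star\le\frac L2B^N$. If $V_N\to\infty$, then $B\to\bar B=1-2\Delta(1-\pi/4)$, and convexity gives
\[
-\log\bar B\le2\Delta\log(4/\pi)<2\Delta(1-\log2).
\]
As $s\downarrow0$, $s^{-1}\{1-2^s/(1+s)\}\to1-\log2$. By \eqref{eq:const}, some fixed $s>0$ therefore has $M(s)^{1/s}\le B$ for all large $N$. The upper bound in \eqref{eq:two} is then $O(B^N)$.\qed

\subsection{Proof of Proposition~\ref{prop:pivot}}
Take $P_t\equiv P^\star$. Put $A=|2U-1|$ and $D=|2R/(V-1)-1|$. Under $Q_0$ these are independent, $A$ is uniform, and $|X|=AD$. Given $A$ and $D>0$, the sign of $X$ is uniform. By \eqref{eq:low},
\[
\lambda_b=1+(-1)^b\operatorname{sgn}(X)\,D\,\one\{A>1-2\Delta\}.
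\]
On $(0,1)$, the null density of $|X|$ is $p(x)=\E_0[D^{-1};\,D>x]$. The likelihood ratio of $X$ is $\E_0[\lambda_b\mid X]$. It equals $1$ at $X=0$, and elsewhere it equals
\[
1+(-1)^b\operatorname{sgn}(X)\frac{n(|X|)}{p(|X|)},\qquad
n(x)=\Pr\nolimits_0\Bigl(x<D<\frac x{1-2\Delta}\Bigr).
\]
The event defining $n(x)$ implies $x<D<x+2\Delta$. The values of $D$ are spaced by $2/(V-1)$, and each has mass at most $2/V$. So $n(x)\le2\Delta+2/V\le4\Delta$. Also $p(x)\ge\Pr_0(D>x)\ge\max\{n(x),(1-x)/2\}$. The chi-square divergence of the law of $X$ from its null law is thus
\[
\chi^2=\int_0^1\frac{n(x)^2}{p(x)}\,dx\le\int_0^1\min\Bigl\{4\Delta,\frac{32\Delta^2}{1-x}\Bigr\}dx
=32\Delta^2\Bigl(1+\log\frac1{8\Delta}\Bigr)\le32\Delta^2\log\frac1\Delta .
\]
The $X_t$ are independent and $\E_0\delta_r^2\le\alpha$. By the Cauchy--Schwarz inequality, the embedded message is returned with probability at most $\{\alpha(1+\chi^2)^T\}^{1/2}\le\sqrt\alpha\,e^{T\chi^2/2}$.\qed

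\end{document}
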